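# Deformation Stability of Fractional Wavelet Scattering Networks at Infinite Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional wavelet scattering network (FrScatNet) cascades chirp-modulated wavelet filters and modulus operators. Its existing deformation bound requires a twice differentiable, decaying displacement field, and is proportional to the energy norm of all propagated signals. We show that, for filters with real Fourier transforms and a nonzero chirp, this norm can be infinite even for smooth inputs. We then prove a bound that does not involve it. The new bound holds at infinite depth, for every square-integrable signal and every bounded displacement field with Lipschitz constant at most 1/2. The wavelets are only assumed to form a Parseval frame and to have finite smoothness and decay. The error is linear in the size of the deformation if the signal has a finite second spatial moment and one logarithmic derivative in the fractional Fourier domain. The spatial weight in the bound is optimal up to a constant, uniformly in the location, the averaging scale, and the fractional angles. The proof uses no decay of energy with depth.**

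***Index Terms*—Wavelet scattering, fractional wavelet transform, deformation stability, Lipschitz deformations, Bellman function.**

## I. Introduction

Scattering networks are convolutional networks with prescribed wavelet filters, and one of their main merits is provable stability to deformations [2]. To handle non-stationary textures, Liu *et al.* [3] replaced the wavelet transform with its fractional version, which multiplies the signal by a chirp before filtering. Shi *et al.* [1] gave a mathematical model of the resulting FrScatNet. For a displacement field $\tau\in C^2$ with $\|\nabla\tau\|_\infty\le 1/(2d)$, their stability theorem [1, Theorem 3] states

$$\|S^\alpha[\mathbb L]\mathsf L^\alpha_\tau f-S^\alpha[\mathbb L]f\|\le C\Big(2^{-J}\|\tau\|_\infty+J\|\nabla\tau\|_\infty+\|\nabla^2\tau\|_\infty+|\cos\alpha|^d\|\nabla\hat\tau(\Omega_{\rm s}u)\|\Big)\|U^\alpha[\mathbb L]f\|. \tag{1}$$

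Here $S^\alpha[\mathbb L]$ is the network output, $\mathsf L^\alpha_\tau$ is the fractional deformation, and $\|U^\alpha[\mathbb L]f\|^2$ is the propagated energy summed over all layers.

The difficulty with (1) lies in its last factor. In a conventional network, the modulus moves energy to low frequencies, where the averaging filter removes it. In the FrScatNet, every layer applies the chirp again, so a slowly varying signal far from the origin is sent back to high frequencies. Theorem 3 below shows that $\|U^\alpha[\mathbb L]f\|$ can then be infinite for smooth $f$. Moreover, (1) requires two derivatives of $\tau$ and the square integrability of $|t|\tau(t)$.

Other stability results do not fill this gap. For conventional wavelets, Mallat's theorem [2] also involves a sum over all layers, which is controlled through the energy decay estimates of Waldspurger [5] and of Führ and Getter [6]. Nicola and Trapasso [4] lowered the regularity of $\tau$ to $C^{1+\gamma}$, $\gamma>0$. For Lipschitz $\tau$ and signals of bandwidth $R$, they obtained a bound with a loss $(1+2^JR)^\varepsilon$ under an energy decay hypothesis. Getter and Trapasso [8] treated Lipschitz $\tau$ for wave-packet filters and Sobolev signals of positive order, again by summing a geometric decay over the layers. For chirp-modulated networks, Ramakrishnan and Varrier [10] obtained deformation estimates for band-limited and cartoon signals, the classes used in the line of work begun in [9].

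The aim of this paper is a stability theorem for the full FrScatNet that needs no energy decay. Let $\Omega=\operatorname{diag}(\cot\alpha)$, and let $F_\alpha$ be the fractional Fourier transform (FRFT) of $f$. For Parseval wavelets with finite smoothness and decay (Assumption 1), and for bounded $\tau$ with $\|\nabla\tau\|_\infty\le1/2$, we prove

$$\|S^\alpha[\mathbb L]\mathsf L^\alpha_\tau f-S^\alpha[\mathbb L]f\|\le C\big(\|\nabla\tau\|_\infty\|\ell_JF_\alpha\|+\|\tau\|_\infty\|w_Jf\|\big). \tag{2}$$

The weight $\ell_J$ is logarithmic in the fractional frequency, $w_J(t)=2^{-J}+2^J\|\Omega\|_{\rm op}+|\Omega t|$, and $C$ depends only on the filters. Theorem 1 is a stronger form of (2) that applies to every $f\in L^2$. Theorem 2 shows that $w_J$ is optimal up to a constant.

The idea is to follow the deformation along a path only until the frequency of the signal has dropped to that of the chirp. The energy may stay in the network forever, but from that point on non-expansivity suffices. Several ingredients are borrowed. Commuting the deformation through a layer is Mallat's scheme [2], and commutators with Lipschitz transport fields are used in [8]. Descent of frequencies under the modulus appears in [2], [5]. Our use of the nonnegative autocorrelation of a modulus is close to Getter's [7]. The induction on the tree follows the Bellman function method [12].

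Section II sets up the network and the filter estimates. Section III analyzes the propagation of a deformation from layer to layer. Section IV presents the theorems, and Section V concludes. Longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and Definitions

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and also for the $\ell^2L^2$ norm of a family of functions. Let $j=\sqrt{-1}$, $\hat g(\xi)=\int g(t)e^{-j\xi\cdot t}dt$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Fourier multiplier with symbol $m$ is $m(D)$, and $\|g\|_{H^s}=\|\langle D\rangle^sg\|$. For a real vector field $\tau$, $\|\nabla\tau\|_\infty$ is its Lipschitz constant. All constants depend only on $d$ and the filters, and $C$ may change from line to line.

For $\alpha\in(0,\pi/2]^d$, put

$$\Omega=\operatorname{diag}(\cot\alpha),\quad \Omega_{\rm s}=\operatorname{diag}(\csc\alpha),\quad \omega=\|\Omega\|_{\rm op},\quad q(t)=e^{jt^{\rm T}\Omega t/2}.$$

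The FRFT satisfies $|F_\alpha(u)|^2=(2\pi)^{-d}\det\Omega_{\rm s}\,|\widehat{qf}(\Omega_{\rm s}u)|^2$. Hence $\|m(\Omega_{\rm s}u)F_\alpha(u)\|=\|m(D)(qf)\|$. With $\mathsf L_\tau g(t)=g(t-\tau(t))$, the fractional deformation of [1] is

$$\mathsf L^\alpha_\tau f(t)=f(t-\tau(t))e^{-j\tau(t)^{\rm T}\Omega(t-\tau(t)/2)}=\overline{q(t)}\,\mathsf L_\tau(qf)(t).$$

A constant field $\tau=c$ gives the fractional translation $\mathsf L^\alpha_c$.

### B. The Fractional Wavelet Scattering Transform

Fix functions $\phi,\psi$ and orthogonal matrices $R_1,\dots,R_K$.

*Assumption 1:* Let $k_0=\max\{2,\lfloor d/2\rfloor+1\}$. The functions $\phi,\psi$ are of class $C^{k_0}$, and their derivatives of orders $0,\dots,k_0$ are $O(\langle t\rangle^{-d-2})$. Moreover,

$$|\hat\phi(\xi)|^2+\sum_{p\le0}\sum_{k=1}^K|\hat\psi(2^pR_k^{-1}\xi)|^2=1,\qquad \xi\in\mathbb R^d. \tag{3}$$

Condition (3) is the unitarity assumed in [1], in our normalization. It forces $\hat\psi(0)=0$ and $|\hat\phi(0)|=1$. For $d\le3$, only two derivatives are required, as in [2]. Meyer-type wavelets qualify in every dimension. No admissibility, directionality, or band limitation is imposed.

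For $J\in\mathbb Z$, let $\Lambda=\{(p,k):p\le J,\ 1\le k\le K\}$ and $\Lambda_0=\Lambda\cup\{0\}$. Define $W_\lambda=m_\lambda(D)$, where $m_0(\xi)=\hat\phi(2^J\xi)$ and $m_{(p,k)}(\xi)=\hat\psi(2^pR_k^{-1}\xi)$. Then $\sum_{\lambda\in\Lambda_0}\|W_\lambda g\|^2=\|g\|^2$.

The fractional filters are $W^\alpha_\lambda=\bar qW_\lambda q$. For a path $l=(\lambda_1,\dots,\lambda_n)\in\mathbb L=\bigcup_{n\ge0}\Lambda^n$, set

$$U^\alpha[\lambda]f=|W^\alpha_\lambda f|,\qquad U^\alpha[l]=U^\alpha[\lambda_n]\cdots U^\alpha[\lambda_1],\qquad S^\alpha[l]=W^\alpha_0U^\alpha[l],$$

with $U^\alpha[\emptyset]=\mathrm{Id}$. The families indexed by all paths are $U^\alpha[\mathbb L]f$ and $S^\alpha[\mathbb L]f$. It is convenient to use the recursion

$$T_{-1}=0,\qquad T_ng=\Big(W_0g,\ \big(T_{n-1}(q|W_\lambda g|)\big)_{\lambda\in\Lambda}\Big). \tag{4}$$

The coefficients of $f$ of order at most $n$ are $\bar q\,T_n(qf)$. By induction and (3), each $T_n$ is non-expansive and $T_n0=0$.

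Our two weights are

$$\ell_J(u)=1+\log\langle2^J\Omega_{\rm s}u\rangle,\qquad w_J(t)=2^{-J}+2^J\omega+|\Omega t|.$$

Replace $f(t)$, $\tau(t)$, $\Omega$ by $2^{Jd/2}f(2^Jt)$, $2^{-J}\tau(2^Jt)$, $4^J\Omega$. This turns the network at scale $J$ into the network at scale $0$ and preserves all the statements of Section IV. **All lemmas and proofs therefore take $J=0$, with an arbitrary real symmetric $\Omega$.** We then write

$$\kappa=1+\omega,\qquad w(t)=\kappa+|\Omega t|,\qquad \ell(\xi)=1+\log\langle\xi\rangle.$$

### C. Some Facts About the Filters

The frequency of a channel is $\nu_{(p,k)}=2^{-p}\ge1$, with $\nu_0=1$. Sums over $\lambda$ run over $\Lambda_0$ unless indicated otherwise.

*Lemma 1:* There is $C_0\ge1$ such that, for all $\xi$, all $L>0$, and $s\in\{1,2,3\}$,

$$\sum_\lambda\nu_\lambda^{-s}\big(|m_\lambda(\xi)|^2+\nu_\lambda^2|\nabla m_\lambda(\xi)|^2\big)\le C\langle\xi\rangle^{-s}, \tag{5}$$

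$$\sum_{\nu_\lambda\le L}|m_\lambda(\xi)|^2\le C\big(L/\langle\xi\rangle\big)^{2k_0}, \tag{6}$$

$$\sum_{\nu_\lambda\le C_0\langle\xi\rangle}|m_\lambda(\xi)|^2\ge\tfrac12,\qquad \sum_\lambda|m_\lambda(\xi)|^2\log^2\nu_\lambda\le C\ell(\xi)^2. \tag{7}$$

*Proof:* Assumption 1 gives $|m_\lambda|+\nu_\lambda|\nabla m_\lambda|\le C\min\{1,\nu_\lambda/\langle\xi\rangle\}^{k_0}$. Summing geometric series yields (5) and (6). For $\lambda\in\Lambda$ we also have $|m_\lambda(\xi)|\le C|\xi|/\nu_\lambda$. Use this bound for $\nu_\lambda>C_0\langle\xi\rangle$, with $C_0$ large, and use (3) for the other channels. This gives (7). ∎

It follows from (3), (5), and (6) that

$$\sum_\lambda\nu_\lambda^{-2}\|W_\lambda g\|_{H^1}^2\le C\|g\|^2,\qquad \sum_{\nu_\lambda\le L}\|W_\lambda g\|^2_{H^1}\le CL^2\|g\|^2. \tag{8}$$

Differentiating in the Fourier domain gives

$$\|\Omega t\,W_\lambda g-W_\lambda(\Omega t\,g)\|\le\omega\|(\nabla m_\lambda)(D)g\|. \tag{9}$$

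Thus the space $\mathcal D=\{g\in H^1:wg\in L^2\}$ is preserved by each $W_\lambda$. It is also preserved by $h\mapsto q|h|$, since $|\nabla|h||\le|\nabla h|$.

For a bounded Lipschitz field $v:\mathbb R^d\to\mathbb R^d$ and $V\in L^2(\mathbb R^d;\mathbb C^d)$, define

$$\mathcal C_\lambda V=W_\lambda(v\cdot V)-v\cdot W_\lambda V.$$

The following estimates are of Calderón commutator type.

*Lemma 2:* We have

$$\|\mathcal C_\lambda V\|\le C\nu_\lambda^{-1}\|\nabla v\|_\infty\|V\|,\qquad \sum_\lambda\|\mathcal C_\lambda V\|^2\le4\|v\|_\infty^2\|V\|^2, \tag{10}$$

$$\sum_\lambda\|\mathcal C_\lambda V\|^2\le C\|\nabla v\|_\infty^2\|V\|^2_{H^{-1}}. \tag{11}$$

*Proof:* See Appendix A. ∎

## III. Propagation of Deformations Through the Network

### A. Descent to the Frequency of the Chirp

For nonzero $h\in\mathcal D$, let $r(h)=\|h\|_{H^1}/\|h\|\ge1$ be its mean frequency. The *children* of $h$ are $h_\lambda=W_\lambda(q|h|)$, $\lambda\in\Lambda_0$. They satisfy $\sum_\lambda\|h_\lambda\|^2=\|h\|^2$. Zero children are omitted from sums that involve $r$.

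*Lemma 3:* There are $A\ge1$ and $\rho\in(0,1)$ with the following property. If $h\in\mathcal D$ satisfies

$$\|h\|_{H^1}>A\big(\kappa\|h\|+\|\Omega t\,h\|\big), \tag{12}$$

then

$$\sum_\lambda\|h_\lambda\|^2r(h_\lambda)\le\rho\,\|h\|^2r(h). \tag{13}$$

*Proof:* See Appendix B. ∎

We call $h$ *rough* if (12) holds.

### B. Two Bellman Functions

For a constant $M\ge1$ to be fixed, define

$$N(h)=\|h\|\big(1+\log r(h)\big),\qquad \beta(h)=\|h\|\sqrt{2-1/r(h)},\qquad B(h)=\|\Omega t\,h\|+M\kappa\beta(h).$$

All three vanish at $h=0$. Note that $\|h\|\le\beta(h)\le\sqrt2\|h\|$, so $B(h)$ is comparable to $\|wh\|$. The function $N$ will pay for errors proportional to $\|\nabla\tau\|_\infty$, and $B$ for those proportional to $\|\tau\|_\infty$.

Given $h\in\mathcal D$, put $g=q|h|$ and

$$\delta_\lambda=\|(\nabla m_\lambda)(D)g\|\ \ (\lambda\in\Lambda),\qquad \delta_0=\|(\nabla m_0)(D)g\|+\|h_0\|_{H^1},$$

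$$b_\lambda=\|W_\lambda(\Omega t\,g)\|+\kappa\big(M\beta(h_\lambda)+2\delta_\lambda\big).$$

By (9),

$$b_\lambda\ge B(h_\lambda)+\kappa\delta_\lambda. \tag{14}$$

*Lemma 4:* The constant $M$ can be chosen so that every rough $h$ satisfies

$$\Big(\sum_\lambda N(h_\lambda)^2\Big)^{1/2}\le N(h)-\|h\|\log\frac1\rho,\qquad \sum_\lambda b_\lambda^2\le B(h)^2. \tag{15}$$

*Proof:* Normalize $\|h\|=1$. Write $r=r(h)$, $r_\lambda=r(h_\lambda)$, and $\pi_\lambda=\|h_\lambda\|^2$, so that $\sum\pi_\lambda=1$. The function $(1+\log x)^2$ is increasing and concave on $[1,\infty)$. Jensen's inequality and (13) give the first assertion.

Let $Z=\sum\pi_\lambda/r_\lambda$. By Jensen's inequality and (13), $Z\ge1/(\rho r)$. Hence

$$\sum_\lambda\beta(h_\lambda)^2=2-Z\le\beta(h)^2-(1-\rho)Z. \tag{16}$$

We show that the gain in (16) absorbs the $\delta_\lambda$. Let $X=\|g\|^2_{H^{-1/2}}$. By (5) with $s=1,3$, and since $|m_0|\le C\langle\xi\rangle^{-2}$,

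$$\sum\pi_\lambda/\nu_\lambda+\sum\nu_\lambda\delta_\lambda^2+\sum\pi_\lambda r_\lambda^2/\nu_\lambda^3\le CX.$$

By (7) and Hölder's inequality,

$$X\le C\sum\pi_\lambda/\nu_\lambda\le CZ^{2/3}\Big(\sum\pi_\lambda r_\lambda^2/\nu_\lambda^3\Big)^{1/3}\le CZ^{2/3}X^{1/3}.$$

Thus $X\le CZ$, and the Cauchy–Schwarz inequality gives $\sum(\|h_\lambda\|\delta_\lambda+\delta_\lambda^2)\le CZ$. For $M$ large, (16) now yields

$$\sum_\lambda\big(\beta(h_\lambda)+2\delta_\lambda/M\big)^2\le\beta(h)^2-(1-\rho)Z+CZ/M\le\beta(h)^2.$$

Finally, $\sum\|W_\lambda(\Omega t\,g)\|^2=\|\Omega t\,h\|^2$. Minkowski's inequality gives the second assertion. ∎

### C. A Bound Independent of the Depth

Fix a bounded Lipschitz field $v$. For $g,z\in L^2$ and $h\in\mathcal D$, define

$$\partial T_n(g;z)=\limsup_{s\downarrow0}\frac{\|T_n(g+sz)-T_ng\|}{s},\qquad G_n(h)=\partial T_n\big(q|h|;\,q\,v\cdot\nabla|h|\big).$$

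Non-expansivity gives $G_n(h)\le\|v\|_\infty\|\nabla h\|$. It also allows us to replace $g+sz$ by $g+sz+o(s)$ in the definition.

*Lemma 5:* Let $g\in\mathcal D$, $z\in L^2$, $n\ge0$, and $h_\lambda=W_\lambda g$. There are numbers $0\le y_\lambda\le\|W_\lambda z\|$ such that $\partial T_n(g;z)^2\le\sum_\lambda y_\lambda^2$ and

$$y_\lambda\le G_{n-1}(h_\lambda)+\|W_\lambda z-v\cdot\nabla h_\lambda-j\theta h_\lambda\| \tag{17}$$

for every $\lambda\in\Lambda$ and every real function $\theta$ with $\theta h_\lambda\in L^2$.

*Proof:* Let $y_\lambda$ be the upper limit of the difference quotient of branch $\lambda$ in (4). That quotient is at most $\|W_\lambda z\|$, which is square summable. The reverse Fatou lemma gives the first assertion.

For $h\in H^1$, we have $\nabla|h|=\operatorname{Re}(\bar h\nabla h)/|h|$ where $h\neq0$, and $\nabla h=\nabla|h|=0$ a.e. where $h=0$ [13, Theorems 6.17 and 6.19]. By dominated convergence,

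$$|h_\lambda+s(v\cdot\nabla h_\lambda+j\theta h_\lambda)|=|h_\lambda|+s\,v\cdot\nabla|h_\lambda|+o(s)\quad\text{in }L^2.$$

Non-expansivity of the modulus and of $T_{n-1}$ gives (17). ∎

The next lemma is the core of the argument.

*Lemma 6:* There are constants $C_1,C_2$ such that, for all $n\ge-1$ and $h\in\mathcal D$,

$$G_n(h)\le C_1\|\nabla v\|_\infty N(h)+C_2\|v\|_\infty B(h). \tag{18}$$

*Proof:* We use induction on $n$, starting from $G_{-1}=0$. If $h$ is not rough, then $G_n(h)\le\|v\|_\infty\|\nabla h\|\le A\|v\|_\infty B(h)$. It suffices to have $C_2\ge A$.

Let $h$ be rough, and normalize $\|h\|=1$. Put $g=q|h|$, $V=\Omega t\,g$, and $V_\lambda=W_\lambda V$. The direction of differentiation is $z=q\,v\cdot\nabla|h|=v\cdot(\nabla g-jV)$. Therefore

$$W_\lambda z=v\cdot(\nabla h_\lambda-jV_\lambda)+\mathcal C_\lambda(\nabla g-jV). \tag{19}$$

*Step 1: Choosing where to stop.* Define

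$$E=\{\lambda:\|h_\lambda\|_{H^1}\le b_\lambda\},\qquad Y^2=\sum_{\lambda\in E}b_\lambda^2,\qquad E'=E\cup\{\lambda:\nu_\lambda\le Y\}.$$

The definition of $\delta_0$ ensures that $0\in E$. By (8),

$$\sum_{\lambda\in E'}\|h_\lambda\|_{H^1}^2\le CY^2. \tag{20}$$

*Step 2: Splitting the chirp term.* Let $\Gamma=\{\xi:\sum_{\lambda\in E}|m_\lambda(\xi)|^2\ge1/4\}$. Put $V'=1_\Gamma(D)V$ and $V''=V-V'$. Since $\|V_\lambda\|\le b_\lambda$, we have $\|V'\|\le2Y$.

For $\xi\notin\Gamma$, (7) shows that the channels outside $E$ with $\nu_\lambda\le C_0\langle\xi\rangle$ carry at least $1/4$ of the sum (3). Hence $\langle\xi\rangle^{-2}\le C\sum_{\lambda\notin E}\nu_\lambda^{-2}|m_\lambda(\xi)|^2$ for such $\xi$. Outside $E$ we have $\|V_\lambda\|\le b_\lambda<\|h_\lambda\|_{H^1}$. By (8),

$$\|V''\|_{H^{-1}}^2\le C\sum_{\lambda\notin E}\nu_\lambda^{-2}\|h_\lambda\|_{H^1}^2\le C.$$

Set

$$e_\lambda=\|\mathcal C_\lambda(\nabla g-jV'')\|+1_{\{\lambda\notin E'\}}\|\mathcal C_\lambda V'\|.$$

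Apply (11) to the first term, using $\|\nabla g\|_{H^{-1}}\le1$. For the second, apply (10) and $\sum_{\nu_\lambda>Y}Y^2/\nu_\lambda^2\le C$. This gives

$$\Big(\sum_\lambda e_\lambda^2\Big)^{1/2}\le C_3\|\nabla v\|_\infty. \tag{21}$$

*Step 3: Channels in $E'$.* Take $y_\lambda$ from Lemma 5. By (19), $y_\lambda\le\|W_\lambda z\|\le x_\lambda+e_\lambda$, where

$$x_\lambda=\|v\|_\infty\big(\|h_\lambda\|_{H^1}+b_\lambda\big)+\|\mathcal C_\lambda V'\|.$$

By (20) and the second estimate in (10),

$$\sum_{\lambda\in E'}x_\lambda^2\le C_4^2\|v\|_\infty^2\sum_{\lambda\in E'}b_\lambda^2. \tag{22}$$

The constants $C_3,C_4$ do not depend on $C_1,C_2$.

*Step 4: Channels outside $E'$.* Apply (17) with $\theta=-v\cdot\Omega t$. By (19) and (9), the last norm in (17) is at most $\omega\|v\|_\infty\delta_\lambda+e_\lambda$. The induction hypothesis, (14), and $C_2\ge1$ give

$$y_\lambda\le C_1\|\nabla v\|_\infty N(h_\lambda)+C_2\|v\|_\infty b_\lambda+e_\lambda.$$

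Choose $C_2=\max\{A,C_4\}$. Combining Steps 3 and 4 by Minkowski's inequality, and using (21), (22), and (15), we obtain

$$G_n(h)\le C_1\|\nabla v\|_\infty\Big(N(h)-\log\frac1\rho\Big)+C_3\|\nabla v\|_\infty+C_2\|v\|_\infty B(h).$$

The choice $C_1=C_3/\log(1/\rho)$ closes the induction. ∎

## IV. Stability Properties of Fractional Wavelet Scattering Networks

### A. Robustness to Fractional Deformation

*Theorem 1:* Under Assumption 1, there is a constant $C$, depending only on $d$ and the filters, with the following property. For all $\alpha\in(0,\pi/2]^d$, $J\in\mathbb Z$, $f\in L^2(\mathbb R^d)$, and all bounded $\tau$ with $\|\nabla\tau\|_\infty\le1/2$,

$$\|S^\alpha[\mathbb L]\mathsf L^\alpha_\tau f-S^\alpha[\mathbb L]f\|\le C\big\|\min\{1,\|\nabla\tau\|_\infty\ell_J\}F_\alpha\big\|+C\big\|\min\{1,\|\tau\|_\infty w_J\}f\big\|. \tag{23}$$

In particular, (2) holds whenever $\ell_JF_\alpha$ and $w_Jf$ are square integrable.

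*Proof:* See Appendix C. ∎

*Remark 1:* Compared with (1), the scattering norm, the second derivatives of $\tau$, and the decay of $\tau$ have all been removed. The spatial weight now falls on $f$ rather than on $\tau$, so the two bounds are not comparable term by term. Theorem 3 shows that, for $H^1$ signals and filters with real Fourier transforms, the condition $w_Jf\in L^2$ is already implied by the hypothesis of (1).

Non-expansivity alone gives the bound $C\|\tau\|_\infty\|\nabla(qf)\|$, which costs a full derivative. In contrast, (2) covers every compactly supported signal of any positive Sobolev regularity, including images with edges. When all $\alpha_i=\pi/2$, (2) has a logarithm in place of the loss $(1+2^JR)^\varepsilon$ of [4, Theorem 1.3].

### B. Optimality of the Spatial Weight

For translations, the first term of (23) vanishes. Thus every $f\in L^2$ satisfies

$$\|S^\alpha[\mathbb L]\mathsf L^\alpha_cf-S^\alpha[\mathbb L]f\|\le C\big\|\min\{1,|c|w_J\}f\big\|. \tag{24}$$

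To test the weight at a point $t_0$, let $\Delta(t_0,\varepsilon)$ be the supremum of the left side of (24) over $|c|\le\varepsilon$ and over unit-energy signals supported in $\{|t-t_0|\le2^J\}$.

*Theorem 2:* Under Assumption 1, for all $\alpha\in(0,\pi/2]^d$, $J\in\mathbb Z$, $t_0\in\mathbb R^d$, and $\varepsilon>0$,

$$C^{-1}\min\{1,\varepsilon w_J(t_0)\}\le\Delta(t_0,\varepsilon)\le C\min\{1,\varepsilon w_J(t_0)\}.$$

The lower bound already holds for the coefficients of order one.

*Proof:* See Appendix D. ∎

*Remark 2:* None of the three terms of $w_J$ can be dropped from (23). Also, $w_J(t_0)\ge2\sqrt\omega+|\Omega t_0|$, with equality up to a constant factor when $2^J$ is comparable to $\omega^{-1/2}$. For $\Omega\ne0$, enlarging the averaging window beyond this size does not improve the worst-case invariance.

### C. Size of the Scattering Norm

*Theorem 3:* Suppose that Assumption 1 holds and that $\hat\phi,\hat\psi$ are real. Then every $f\in H^1(\mathbb R^d)$ satisfies

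$$\|w_Jf\|\le\|\nabla f\|+C\big(2^{-J}+2^J\omega\big)\|U^\alpha[\mathbb L]f\|.$$

In particular, $\|U^\alpha[\mathbb L]f\|=\infty$ whenever $f\in H^1$ and $|\Omega t|f\notin L^2$.

*Proof:* See Appendix E. ∎

*Remark 3:* For these filters and $\Omega\neq0$, the scattering norm of a fixed bump moved to $t_0$ grows at least linearly in $|\Omega t_0|$. Hence the logarithmic estimate [1, (A.19)] cannot hold for them. That estimate rests on [1, Lemma 2], which fails for $\Omega\ne0$: applied to $f=\bar q\chi$ with $\chi$ a Gaussian, it would give $|(q\chi)*\chi|\ge\chi*\chi$. We have used only definitions from [1].

## V. Conclusion

For Parseval wavelets with finite smoothness and decay, we proved that the infinite-depth FrScatNet is stable to bounded deformations with Lipschitz constant at most $1/2$. The bound is explicit in the input signal, needs no energy decay, and has an optimal spatial weight. We have not shown that the power of the logarithm in $\ell_J$ is optimal. Filter banks that satisfy (3) only approximately, such as the usual Morlet bank, are not covered.

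## Appendix A: Proof of Lemma 2

Let $\psi_\lambda$ be the convolution kernel of $W_\lambda$. The kernel of $\mathcal C_\lambda$ is $\psi_\lambda(x-y)(v(y)-v(x))$. Young's inequality gives the first estimate in (10), and (3) gives the second.

For (11), we use the following theorem of Christ and Journé [11]. Let $\Theta_s$, $s>0$, be integral operators whose kernels are Lipschitz in $y$ and satisfy

$$|\theta_s(x,y)|+s|\nabla_y\theta_s(x,y)|\le s^{-d}(1+|x-y|/s)^{-d-1}.$$

Suppose that $\int_0^{\sigma}\int_Q|\Theta_s1|^2\,dx\,ds/s\le|Q|$ for every cube $Q$, where $\sigma$ is its side length. Then $\int_0^\infty\|\Theta_sG\|^2ds/s\le C\|G\|^2$ for all $G\in L^2$.

Working componentwise, it suffices to treat $[W_\lambda,a]V$, where $a$ and $V$ are scalar and $\|\nabla a\|_\infty\le1$. Write $V=G_0+\sum_{i=1}^d\partial_iG_i$, with $G_0=\langle D\rangle^{-2}V$ and $G_i=-\partial_iG_0\in H^1$. Then $\sum_{i=0}^d\|G_i\|^2=\|V\|^2_{H^{-1}}$. The term $G_0$ is handled by the first estimate in (10).

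For $G\in H^1$, integration by parts gives

$$[W_\lambda,a]\partial_iG=\Theta_\lambda G-W_\lambda(G\,\partial_ia),$$

where $\Theta_\lambda$ has kernel $(\partial_i\psi_\lambda)(x-y)(a(y)-a(x))$. The last term is handled by (3). By Assumption 1, the kernel satisfies the bounds above, up to a constant, for $s\in[1/\nu_\lambda,2/\nu_\lambda)$. In particular, $\Theta_0$ is bounded by Young's inequality.

Next, $\Theta_\lambda1=\psi_\lambda*\partial_ia$. Given a cube $Q$ of side $\sigma$, split $\partial_ia$ into its parts on and off $3Q$. By (3), the first part contributes at most $C|Q|$ to $\sum_\lambda\int_Q|\Theta_\lambda1|^2$. The convolution of the second part with $\psi_\lambda$ is $O((\nu_\lambda\sigma)^{-2})$ on $Q$. Hence

$$\sum_{\nu_\lambda\sigma\ge1}\int_Q|\Theta_\lambda1|^2\le C|Q|.$$

For each orientation $k$, put $\Theta_s=\Theta_{(p,k)}$ for $2^p\le s<2^{p+1}$, $p\le0$, and $\Theta_s=0$ for $s\ge2$. The quoted theorem gives $\sum_\lambda\|\Theta_\lambda G\|^2\le C\|G\|^2$, which proves (11). ∎

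## Appendix B: Proof of Lemma 3

Normalize $\|h\|=1$, and put $r=r(h)$ and $g=q|h|$. By (12),

$$r>A,\qquad \omega<r/A,\qquad \|\Omega t\,h\|<r/A,\qquad \|g\|_{H^1}\le(1+1/A)r.$$

We first show that $g$ has a fixed share of its energy at frequencies much smaller than $r$. Let $P(x)=\int|h(t+x)||h(t)|\,dt$. Then $P\ge0$ everywhere. Also $P(x)\ge1-r^2|x|^2/2\ge1/2$ for $|x|\le1/r$. Since $\cos y\ge1-|y|$,

$$\operatorname{Re}\int g(t+x)\overline{g(t)}\,dt=\int|h(t+x)||h(t)|\cos\!\big(x^{\rm T}\Omega t+\tfrac12x^{\rm T}\Omega x\big)dt\ge P(x)-\frac{r|x|}{A}-\frac{\omega|x|^2}{2}.$$

Fix a Schwartz probability density $\gamma$ with $\gamma(0)>0$ and $\hat\gamma$ supported in the unit ball. Such a density is obtained by normalizing the squared modulus of a band-limited Schwartz function. For $0<\eta\le1$, substitute $x=y/(\eta r)$ and integrate against $\gamma(y)\,dy$. Since $|\hat\gamma|\le1$, we obtain, for some $c_0>0$,

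$$(2\pi)^{-d}\int_{|\xi|\le\eta r}|\hat g|^2\,d\xi\ge c_0\eta^d-\frac{C}{\eta^2A}.$$

We will choose $\eta$ first, and then $A\ge1/\eta$ so large that the right side is at least $c_0\eta^d/2$. On the domain of integration we then have $\langle\xi\rangle\le2\eta r$. Let $I=\{\lambda:\nu_\lambda\le2C_0\eta r\}$. By (7),

$$\mu:=\sum_{\lambda\in I}\|h_\lambda\|^2\ge\mu_0:=c_0\eta^d/4.$$

Split the frequency integral at $\langle\xi\rangle=r/4$, and use (6) on the outer part. This gives

$$\sum_{\lambda\in I}\|h_\lambda\|_{H^1}^2\le\frac{\mu r^2}{16}+C\eta^{2k_0}r^2,$$

with $C$ independent of $\eta$ and $A$. Since $2k_0>d$, we can fix $\eta$ so that $C\eta^{2k_0}\le(1/9-1/16)\mu_0$. The last sum is then at most $\mu r^2/9$.

Apply the Cauchy–Schwarz inequality separately on $I$ and on its complement:

$$\sum_\lambda\|h_\lambda\|\,\|h_\lambda\|_{H^1}\le\frac{\mu r}{3}+\sqrt{1-\mu}\Big(1+\frac1A\Big)r\le\Big(1-\frac\mu6+\frac1A\Big)r.$$

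Taking also $A\ge12/\mu_0$ proves (13) with $\rho=1-\mu_0/12$. ∎

## Appendix C: Proof of Theorem 1

Put $g=qf$. It suffices to bound $\|T_n\mathsf L_\tau g-T_ng\|$ uniformly in $n$. Note that $\|\mathsf L_\tau g\|\le2^{d/2}\|g\|$. If $\|\tau\|_\infty\ge1$, the last norm in (23) equals $\|f\|$ and the claim follows at once. So assume $0<\|\tau\|_\infty<1$.

*Step 1: The input layer.* Let $g\in\mathcal D$, let $v$ be bounded and Lipschitz, and put $h_\lambda=W_\lambda g$. We have $W_\lambda(v\cdot\nabla g)=v\cdot\nabla h_\lambda+\mathcal C_\lambda\nabla g$. Lemma 5 with $\theta=0$, (11), and Lemma 6 give

$$\partial T_n(g;v\cdot\nabla g)\le C\|\nabla v\|_\infty\Big(\|g\|^2+\sum_\lambda N(h_\lambda)^2\Big)^{1/2}+C\|v\|_\infty\Big(\|\nabla h_0\|^2+\sum_\lambda B(h_\lambda)^2\Big)^{1/2}.$$

Since $1+\log x\le x$, we have $N(h_\lambda)\le\|h_\lambda\|\log\nu_\lambda+\|h_\lambda\|_{H^1}/\nu_\lambda$. By (7) and (8), the first bracket is at most $C\|\ell(D)g\|^2$. By (5), (8), and (9), the second is at most $C\|wg\|^2$. Hence

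$$\partial T_n(g;v\cdot\nabla g)\le C\big(\|\nabla v\|_\infty\|\ell(D)g\|+\|v\|_\infty\|wg\|\big). \tag{25}$$

*Step 2: An interpolation fact.* For $i\ge1$,

$$\mathcal K_i(g):=\inf_{g=g'+g''}\big(\|g'\|^2+4^{-i}\|g''\|_{H^1}^2\big)=(2\pi)^{-d}\int\frac{\langle\xi\rangle^2}{4^i+\langle\xi\rangle^2}|\hat g|^2\,d\xi.$$

Thus $\sum_{i\ge1}i\,\mathcal K_i(g)$ is comparable to $\|\ell(D)g\|^2$. Consequently, a linear operator bounded on both $L^2$ and $H^1$ is bounded for the norm $\|\ell(D)\cdot\|$, with a comparable constant.

*Step 3: From vector fields to deformations.* Let $g\in\mathcal D$. For $0\le s\le1$, define

$$\Phi_s=\mathrm{Id}-s\tau,\qquad v_s=\tau\circ\Phi_s^{-1},\qquad g_s=g\circ\Phi_1\circ\Phi_s^{-1}.$$

Then $g_0=\mathsf L_\tau g$ and $g_1=g$. Moreover, $\|v_s\|_\infty\le\|\tau\|_\infty$ and $\|\nabla v_s\|_\infty\le2\|\nabla\tau\|_\infty\le1$, and $s\mapsto v_s$ is continuous in the uniform norm.

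The map $\Phi_1\circ\Phi_s^{-1}$ and its inverse are $3$-Lipschitz and move points by at most $1$. Also, $w(t+x)\le2w(t)$ for $|x|\le1$. With Step 2, this gives $g_s\in\mathcal D$ and

$$\|g_s\|_{H^1}\le C\|g\|_{H^1},\qquad \|\ell(D)g_s\|\le C\|\ell(D)g\|,\qquad \|wg_s\|\le C\|wg\|.$$

Since $\Phi_s=\Phi_{s+\sigma}+\sigma\tau$, we have $g_{s+\sigma}(t)=g_s(t+\sigma v_{s+\sigma}(t))$. For $0<\sigma\le\min\{1/2,1-s\}$, consider the operators

$$\chi\mapsto\sigma^{-1}\big(\chi(\cdot+\sigma v_{s+\sigma})-\chi\big).$$

They are uniformly bounded from $H^1$ to $L^2$, by the fundamental theorem of calculus and a change of variables. As $\sigma\downarrow0$, they converge to $v_s\cdot\nabla$ on $C_c^\infty$, hence on $H^1$. So $s\mapsto g_s$ is Lipschitz in $L^2$, with right derivative $v_s\cdot\nabla g_s$.

The function $s\mapsto\|T_ng_s-T_ng_0\|$ is therefore Lipschitz, and its upper right derivative is at most $\partial T_n(g_s;v_s\cdot\nabla g_s)$. Integrating (25) gives

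$$\|T_n\mathsf L_\tau g-T_ng\|\le C\big(\|\nabla\tau\|_\infty\|\ell(D)g\|+\|\tau\|_\infty\|wg\|\big),\qquad g\in\mathcal D. \tag{26}$$

*Step 4: Arbitrary signals.* Let $g\in L^2$, $\varepsilon_0=\|\tau\|_\infty$, and $\varepsilon_1>\|\nabla\tau\|_\infty$. Put

$$P_0=\|\min\{1,\varepsilon_0w\}g\|,\qquad P_1=\|\min\{1,\varepsilon_1\ell\}(D)g\|.$$

Let $\Pi$ be the Fourier projection onto the bounded set $\{\varepsilon_1\ell\le1\}$. Then $\|g-\Pi g\|\le P_1$ and $\varepsilon_1\|\ell(D)\Pi g\|\le P_1$.

Let $\zeta=(1+\varepsilon_0w)^{-1}$. We have $0<\zeta\le1$, $|\nabla\zeta|\le1$, and $1-\zeta=\varepsilon_0w\zeta\le\min\{1,\varepsilon_0w\}$. The function $\tilde g=\zeta\,\Pi g$ lies in $\mathcal D$. Using Step 2 for the last estimate, we get

$$\|g-\tilde g\|\le P_0+P_1,\qquad \varepsilon_0\|w\tilde g\|\le P_0+P_1,\qquad \varepsilon_1\|\ell(D)\tilde g\|\le CP_1.$$

Apply (26) to $\tilde g$, and use non-expansivity to replace $\tilde g$ by $g$. This gives $\|T_n\mathsf L_\tau g-T_ng\|\le C(P_0+P_1)$. Letting $n\to\infty$ and $\varepsilon_1\downarrow\|\nabla\tau\|_\infty$ proves (23). ∎

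## Appendix D: Proof of Theorem 2

The upper bound follows from (24), since $w\le2w(t_0)$ on the unit ball around $t_0$.

For the lower bound, fix a real $\varphi\in C_c^\infty(\{|x|<1\})$ with $\|\varphi\|=1$. Let $y(t)=\overline{q(t)}\varphi(t-t_0)$. Put $x=t-t_0$, and suppose that $|c|w(t_0)\le1$. Then

$$q(\mathsf L_cy-y)=e^{j(c^{\rm T}\Omega t_0+c^{\rm T}\Omega x-c^{\rm T}\Omega c/2)}\varphi(x-c)-\varphi(x).$$

By Taylor's formula, this equals $-c\cdot\nabla\varphi+j(c^{\rm T}\Omega t_0+\Omega c\cdot x)\varphi$, up to an error of norm at most $C(|c|w(t_0))^2$.

Consider the fixed real-linear map on $\mathbb R^d\times\mathbb R\times\mathbb R^d$ given by

$$(c,\sigma,\xi)\mapsto W_0\big(-c\cdot\nabla\varphi+j(\sigma+\xi\cdot x)\varphi\big).$$

It is injective. Indeed, $m_0\ne0$ near the origin, so $W_0$ annihilates no nonzero compactly supported function. The real and imaginary parts inside the bracket then force $c=0$ and $(\sigma,\xi)=0$. Consequently, for some $c_1>0$,

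$$\|W_0q(\mathsf L_cy-y)\|\ge c_1\big(|c|+|c^{\rm T}\Omega t_0|+|\Omega c|\big)-C\big(|c|w(t_0)\big)^2.$$

Choose the direction of $c$ to maximize the larger of $|c^{\rm T}\Omega t_0|$ and $|\Omega c|$. The bracket after $c_1$ is then at least $|c|w(t_0)/2$. Take $|c|=\min\{\varepsilon,c_2/w(t_0)\}$ with $c_2$ small. The right side is then at least $c_3\min\{1,\varepsilon w(t_0)\}$, with $c_3>0$.

Split $y$ into the positive and negative parts of its real and imaginary parts. One of these four nonnegative functions, say $\chi$, satisfies $0<\|\chi\|\le1$ and

$$\|W_0q(\mathsf L_c\chi-\chi)\|\ge\tfrac14c_3\min\{1,\varepsilon w(t_0)\}. \tag{27}$$

Now use $\chi$ as an envelope, and let $f_\xi=\bar q\,e^{j\xi\cdot t}\chi$. Then $U^\alpha[\lambda]f_\xi=|m_\lambda(\xi+D)\chi|$, and

$$\sum_{\lambda\in\Lambda}\big\|U^\alpha[\lambda]f_\xi-|m_\lambda(\xi)|\chi\big\|^2\le(2\pi)^{-d}\int\sum_\lambda|m_\lambda(\xi+\xi')-m_\lambda(\xi)|^2|\hat\chi(\xi')|^2d\xi'.$$

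The inner sum is at most $4$. By (5) with $s=2$, it tends to zero as $|\xi|\to\infty$, and hence so does the integral. Furthermore, $\sum_{\lambda\in\Lambda}|m_\lambda(\xi)|^2\to1$ and $U^\alpha[\lambda]\mathsf L^\alpha_c=\mathsf L_cU^\alpha[\lambda]$. The distance between the first-order coefficients of $\mathsf L_c^\alpha f_\xi$ and $f_\xi$ therefore tends to the left side of (27). Dividing $f_\xi$ by $\|\chi\|\le1$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Assume that $\mathcal U=\|U^\alpha[\mathbb L]f\|$ is finite. Fix $c$, and let $\mathsf P$ be multiplication by $e^{jc^{\rm T}\Omega(t-c/2)}$. Then $\mathsf L_c=\mathsf P\mathsf L_c^\alpha$, and $\mathsf L^\alpha_c$ commutes with each $W^\alpha_\lambda$. Since the $m_\lambda$ are real, (3) and (5) give

$$\sum_\lambda m_\lambda(\xi+\Omega c)m_\lambda(\xi)=1-\frac12\sum_\lambda|m_\lambda(\xi+\Omega c)-m_\lambda(\xi)|^2=1+O(|\Omega c|^2).$$

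Hence, for $\mathsf X\in\{\mathsf P,\mathsf L_c\}$, the operator $\sum_\lambda(W^\alpha_\lambda)^*\mathsf XW^\alpha_\lambda-\mathsf X$ has norm at most $C|\Omega c|^2$. Put $Q_{\mathsf X}(h)=\|\mathsf Xh-h\|^2$. Expanding the square gives

$$\Big|\sum_\lambda Q_{\mathsf X}(W^\alpha_\lambda h)-Q_{\mathsf X}(h)\Big|\le C|\Omega c|^2\|h\|^2.$$

The modulus preserves $Q_{\mathsf P}$ and does not increase $Q_{\mathsf L_c}$. Apply the last estimate to $h=U^\alpha[l]f$ and sum over the paths. The energy in layer $n$ tends to zero because $\mathcal U<\infty$. We obtain

$$Q_{\mathsf P}(f)\le\sum_lQ_{\mathsf P}(S^\alpha[l]f)+C|\Omega c|^2\mathcal U^2,\qquad \sum_lQ_{\mathsf L_c}(S^\alpha[l]f)\le Q_{\mathsf L_c}(f)+C|\Omega c|^2\mathcal U^2.$$

For $h=S^\alpha[l]f$, the boundedness of $|\xi||m_0(\xi)|$ gives

$$\|\mathsf Ph-h\|\le\|\mathsf L^\alpha_ch-h\|+\|\mathsf L_ch-h\|\le C|c|\,\|U^\alpha[l]f\|+\|\mathsf L_ch-h\|.$$

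Combining these estimates yields $\|\mathsf Pf-f\|\le\|\mathsf L_cf-f\|+C\kappa|c|\,\mathcal U$. Divide by $|c|$ and let $c\to0$ along the $i$th axis. Fatou's lemma gives

$$\|(\Omega t)_if\|\le\|\partial_if\|+C\kappa\,\mathcal U.$$

Taking the $\ell^2$ norm over $i$ and using $\|f\|\le\mathcal U$ proves the theorem. ∎
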